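# A Short Inductive Proof of the Laminating Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Laminating selects a weak learner by repeatedly discarding half of the candidates and doubling the number of sampled examples. Dubout and Fleuret (2014) bound the probability that it misses the best edge by $\delta$ or more, uniformly in the number of candidates. Their proof follows the usual plan for halving algorithms: it divides $\delta$ among the iterations, controls each iteration separately, and sums a series.

This note makes two contributions: (1) a proof by a single induction, which uses only Hoeffding's inequality and the completion of one square; (2) a justification of the published constant. The original argument applies Hoeffding's inequality with an exponent four times too large, and once corrected it gives 276 in place of 69. The induction yields the theorem as stated, with a slightly better bound.

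**Keywords:** boosting, Laminating, sequential halving, median elimination

## 1. Introduction

A boosting step has to find, among $Q$ weak learners, one whose edge is close to the largest. The Laminating algorithm (Dubout and Fleuret, 2011, 2014) does so by elimination, starting with estimates computed on $S$ examples. Its guarantee, Theorem 1 of the 2014 paper, depends only on $\delta^2S$, where $\delta$ is the tolerated loss of edge.

The difficulty is that losses accumulate. The best learner may be dropped at the first iteration, its best replacement at the second, and so on, and the number of iterations grows with $Q$. The usual remedy is to decide in advance how much each iteration may lose.

We show that no such decision is needed. Every survivor of the first iteration provides, by induction, a bound on the probability of failure. The bound is weak if the survivor is poor, but a poor learner is unlikely to outscore the best one. The product of these two quantities is small whatever the edge of the learner, so it is enough to average over the survivors. Section 4.2 states the results, and Section 4.3 compares the argument with the original one.

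## 2. Related Works

The standard analysis of halving is that of Median Elimination (Even-Dar et al., 2006). The best arm can be discarded only if half of the arms outscore it, so Markov's inequality gives a bound for one iteration which is free of the number of arms. The tolerance is divided geometrically among the iterations, and a union bound concludes.

Sequential Halving (Karnin et al., 2013) is the bandit algorithm closest to Laminating, since it also doubles the sample size of each surviving arm. Its original analysis concerns the exact best arm and carries a factor $\log_2 Q$. Zhao et al. (2023) treat approximately best arms by dividing the tolerance among the iterations. Hwang and Park (2026) obtain a bound without the logarithmic prefactor for independent arms and geometrically growing samples, again by summing over the iterations. Dubout and Fleuret (2014), who credit Gilles Blanchard with the suggestion that made their bound independent of $Q$, use tolerances proportional to $\sqrt{k/2^{k-1}}$ at iteration $k$.

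We borrow two ideas from these works: comparing each candidate with the best one through Hoeffding's inequality, and counting the candidates which outscore it. Proving a tail bound for a recursive algorithm by induction is also classical (see for instance Karp, 1994). The step which is new, to our knowledge, is to average the inductive bound over the survivors instead of dividing the tolerance.

## 3. Preliminaries

We first fix the notation, and then recall the only outside result that we use.

### 3.1 Edges and Gaps

Consider examples $(x_n,y_n)\in\mathcal X\times\{-1,1\}$, $n=1,\dots,N$, with nonnegative boosting weights $\omega_n$ summing to one, and weak learners $h_1,\dots,h_Q:\mathcal X\to\{-1,1\}$. The learners are arbitrary. If they were drawn at random, we condition on them. The edge of $h_q$ and its estimate are

$$\epsilon_q=\sum_{n=1}^N\omega_n y_nh_q(x_n),\qquad \hat\epsilon_q=\frac1S\sum_{s=1}^S y_{N_s}h_q(x_{N_s}), \tag{1}$$

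where $N_1,\dots,N_S$ are independent with $\mathrm P(N_s=n)=\omega_n$, as in Equation (2) of Dubout and Fleuret (2014). All the learners are evaluated on the same examples, so their estimates may be dependent.

We fix an index $q^\star$ of maximum edge, and call $g_q=\epsilon_{q^\star}-\epsilon_q\ge0$ the gap of learner $q$.

### 3.2 Comparing Two Learners

Hoeffding's inequality (Hoeffding, 1963, Theorem 2) states that the average of $S$ independent variables with values in $[a,b]$ exceeds its expectation by $t\ge0$ or more with probability at most $\exp(-2t^2S/(b-a)^2)$. The difference $\hat\epsilon_q-\hat\epsilon_{q^\star}$ is such an average, with $[a,b]=[-2,2]$ and expectation $-g_q$. Hence

$$\mathrm P(\hat\epsilon_q\ge\hat\epsilon_{q^\star})\le\exp\left(-\frac{g_q^2S}{8}\right). \tag{2}$$

## 4. Laminating

### 4.1 Main Algorithm

Algorithm 1 recalls the selection performed within one boosting step. An odd number of candidates may be halved by rounding either way, and ties may be broken by any fixed rule. For $Q\ge2$, the number $m$ of survivors of the first iteration therefore satisfies

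$$\frac{Q-1}{2}\le m<Q. \tag{3}$$

---

**Algorithm 1** The Laminating procedure of Dubout and Fleuret. Each iteration draws new examples, so what follows the first iteration is the same procedure, run on the survivors with $2S$ in place of $S$.

**Input:** $h_1,\dots,h_Q$, $S$

$A\leftarrow\{1,\dots,Q\}$

**while** $|A|>1$ **do**

&emsp;draw $N_1,\dots,N_S$ according to the weights, independently of the past

&emsp;compute $\hat\epsilon_q$ for $q\in A$ by Equation (1)

&emsp;$A\leftarrow$ the half of $A$ with the largest $\hat\epsilon_q$

&emsp;$S\leftarrow2S$

**end while**

**Output:** the only element $w$ of $A$

---

### 4.2 Accuracy

The statement on which the induction runs is the following (see Appendix A for the proof):

**Lemma 1** *For any $Q\ge1$ weak learners, any $S\ge1$ and any $\delta\ge0$, the output $w$ of Laminating satisfies*

$$\mathrm P(\epsilon_w\le\epsilon_{q^\star}-\delta)\le6\exp\left(-\frac{\delta^2S}{48}\right).$$

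Raising this bound to the power $3/4$ gives the theorem (see Appendix B):

**Theorem 1** *For any $Q\ge1$ weak learners, any $S\ge1$ and any $\delta>0$, the output $w$ of Laminating satisfies*

$$\mathrm P(\epsilon_w\le\epsilon_{q^\star}-\delta)\;\le\;4\exp\left(-\frac{\delta^2S}{64}\right)\;\le\;\frac{4}{1-\exp\left(-\frac{\delta^2S}{69}\right)}-4.$$

The rightmost expression is the bound of Dubout and Fleuret (2014, Theorem 1).

### 4.3 Relation with the Original Proof

The original proof combines a one-iteration lemma obtained from the inequalities of Markov and Hoeffding, a normalized sequence of tolerances, a union bound over the iterations, a geometric series, and the numerical value of a polylogarithm. Appendix A replaces this chain with one average and one square. It never separates good learners from bad ones, and it examines only the first iteration.

The two routes also differ in what they establish. The rest of this section explains why, and is not needed for our proofs.

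Lemma 1 of Dubout and Fleuret (2014) asserts the bound $4\exp(-\delta^2S/2)$ for the probability that one iteration keeps only learners with gaps of at least $\delta$. For variables in $\{-1,1\}$, the last step of its proof, their Equation (16), gives only $4\exp(-\delta^2S/8)$.

The stronger assertion is false. Take $Q=2$ and $h_2=-h_1$, where $h_1$ is correct on examples of total weight $3/4$, so that the edges are $\pm1/2$. Let $\delta=1$ and $S=11$. The worse learner wins if $h_1$ errs on exactly six draws, which has probability

$$\binom{11}{6}\frac{3^5}{4^{11}}>0.026>4e^{-11/2}.$$

With the exponent corrected, the original computation gives $4\cdot69=276$. No other choice of tolerances $\delta_k\ge0$ summing to $\delta$ restores 69. Indeed, since

$$\sqrt{\frac{8}{70}}\;\sum_{k=1}^{6}2^{-(k-1)/2}>1,$$

a run with at least six iterations has some $k$ for which $\delta_k^2\,2^{k-1}/8\le\delta^2/70$. The corresponding term of the union bound is at least $4\exp(-\delta^2S/70)$, which exceeds the published bound when $\delta^2S$ is large.

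The induction avoids this obstacle because it multiplies the probability of an early loss by that of losing the remainder later, whereas the union bound adds the probabilities.

## 5. Conclusion

The Laminating guarantee holds with its published constants, and follows from a direct induction on the number of learners. The argument uses the data only through the pairwise bound (2) and the independence of the iterations. It therefore applies unchanged to real-valued learners with outputs in $[-1,1]$. We chose the constants 6 and 48 to keep the arithmetic short, and do not claim that they are optimal.

## Appendix A

**Proof of Lemma 1:**

We proceed by induction on $Q$, for all families of learners, all $S$ and all $\delta$ at once. Let $F$ be the event $\{\epsilon_w\le\epsilon_{q^\star}-\delta\}$ and let $u=\exp(-\delta^2S/48)$. We must show that $\mathrm P(F)\le6u$, so we may assume $u<1/6$. In particular $\delta>0$, and $F$ is impossible if $Q=1$.

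Let $Q\ge2$ and $r_q=\max(\delta-g_q,0)$. Condition on the first iteration $I$, with estimates $\hat\epsilon_q$ and set of survivors $A$, of size $m<Q$. For any $q\in A$, the event $F$ implies that $\epsilon_w$ is at least $r_q$ below the best edge in $A$. The induction hypothesis, applied to $A$ with $2S$ examples, thus gives

$$\mathrm P(F\mid I)\le6\exp\left(-\frac{r_q^2S}{24}\right)\qquad\text{for every }q\in A. \tag{4}$$

If $q^\star\in A$, we take $q=q^\star$, for which this bound is $6u^2$. Otherwise we average it over the $m$ survivors, all of which satisfy $\hat\epsilon_q\ge\hat\epsilon_{q^\star}$. In both cases,

$$\mathrm P(F\mid I)\le6u^2+\frac6m\sum_{q\ne q^\star}\mathbf 1_{\{\hat\epsilon_q\ge\hat\epsilon_{q^\star}\}}\exp\left(-\frac{r_q^2S}{24}\right).$$

Taking expectations,

$$\begin{aligned}
\mathrm P(F)&\le6u^2+\frac6m\sum_{q\ne q^\star}\exp\left(-\frac{g_q^2S}{8}-\frac{r_q^2S}{24}\right)&&(5)\\
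&\le6u^2+12\exp\left(-\frac{\delta^2S}{32}\right)&&(6)\\
&=6u\,(u+2\sqrt u)\;\le\;6u.&&(7)
\end{aligned}$$

Equation (5) follows from (2), as $m$ and the $r_q$'s are not random. Equation (6) follows from $Q-1\le2m$, from $g_q+r_q\ge\delta$, and from the identity

$$\frac{g^2}{8}+\frac{r^2}{24}=\frac{(g+r)^2}{32}+\frac{(3g-r)^2}{96}.$$

Equation (7) holds since $u<1/6$ and $2\sqrt u<\sqrt{24}/6<5/6$. ■

## Appendix B

**Proof of Theorem 1:**

Let $p=\mathrm P(\epsilon_w\le\epsilon_{q^\star}-\delta)$ and $v=\exp(-\delta^2S/69)<1$. Then

$$p\le p^{3/4}\le4\exp\left(-\frac{\delta^2S}{64}\right)\le4v\le\frac{4v}{1-v}=\frac4{1-v}-4.$$

The first inequality holds since $p\le1$, and the second follows from Lemma 1 and $6^3\le4^4$. ■
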